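# Exact Approximability of Penalized Least Squares with an Arbitrary Monotone Penalty

Claude

*Autonomous unpublished manuscript*

For every nondecreasing penalty that vanishes at the origin, we determine the best constant factor within which penalized least squares can be approximated in polynomial time, for data of polynomial magnitude and unless P = NP. A semidefinite algorithm attains this factor, and every smaller factor is strongly NP-hard. The factor exceeds one if and only if the penalty is nonconvex. For the usual sparsity-inducing penalties, it equals the largest ratio of the penalty to its convex envelope. We also obtain the exact factor when the spectrum of the Gram matrix is confined to any given interval, and for penalized least absolute deviations regression and penalized support vector machines.

**Keywords:** NP-hardness; approximation threshold; penalized least squares; convex envelope; semidefinite programming; least absolute deviations; support vector machines

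**AMS Subject Classification:** 62J07; 68Q17; 90C26

## 1. Introduction

A penalized estimator is the global minimizer of a loss plus a penalty, and the cost of computing it depends on the shape of the penalty. Huo and Chen [1] proved that penalized least squares is NP-hard when the penalty meets four conditions. The most general extension known to us is due to Chen et al. [2] (see also [3]). It covers penalties that are concave and nonlinear near the origin, and it excludes additive errors that grow sublinearly in the dimensions. Two questions remain: exactly which penalties are hard, and exactly how well can a hard one be approximated?

We answer both, keeping only the first condition of [1]. The problem is hard precisely when the penalty is nonconvex. The unavoidable additive error is then linear in the dimension, even for model matrices whose condition number is arbitrarily close to one. For every penalty we identify a number $\rho\in[1,\infty]$ that separates the attainable constant approximation factors from the NP-hard ones. For a class containing all the penalties of [1, 2], this number has a closed form, which shows that no efficient method guarantees a better constant factor than replacing the penalty by its convex envelope.

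Several tools come from earlier work. The reduction starts from the smooth label cover problem of Khot [4]. Encoding it in a linear subspace and applying the central limit theorem is the method of Guruswami et al. [5] and Briët, Regev and Saket [6], who used it for norm optimization. Gaussian rounding of semidefinite programs goes back to Goemans and Williamson [7], and Dong, Chen and Linderoth [8] proposed it for the $\ell_0$ penalty. Matching an algorithm with a reduction across a whole class of problems follows the example of Raghavendra [9]. Our contribution is a univariate quantity that governs both sides for an arbitrary penalty, together with its evaluation.

Section 2 states the problem and reviews known results. Section 3 contains the theorems on least squares. Sections 4 and 5 treat least absolute deviations and support vector machines, and Section 6 discusses limitations. Proofs are in the appendices.

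## 2. Problem Formulation

Fix $\lambda_0>0$ and a penalty $p:[0,\infty)\to[0,\infty)$, and write $P(t)=\lambda_0p(|t|)$. Given a model matrix $\Phi\in\mathbb Q^{m\times n}$ and responses $y\in\mathbb Q^m$, consider

$$(PLS)\qquad f^*=\inf_x f(x),\qquad f(x)=\|y-\Phi x\|_2^2+\sum_{i=1}^nP(x_i).$$

We exclude $p\equiv0$ and assume throughout the first condition of [1]:

**C1.** $p(0)=0$ and $p$ is nondecreasing.

Replacing $p$ by its left limits does not change $f^*$, as one sees by shrinking $x$ slightly. We therefore take $p$ left-continuous, so that $P$ is lower semicontinuous.

For fixed $0\le\alpha<\beta\le\infty$, rational when finite, let $\mathcal D(\alpha,\beta)$ be the class of matrices $\Phi$ for which all eigenvalues of $\Phi^T\Phi$ lie between $\alpha$ and $\beta$. The general model matrices of [1] form the class $\mathcal D(0,\infty)$.

We measure the size of the data with numerators and denominators written in unary. Thus every hardness statement below holds in the strong sense. In algorithmic statements we assume that $P(t)$ can be computed within $\eta$ in time polynomial in $1/\eta$ and the size of $t$.

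### 2.1. Penalty Functions and Earlier Hardness Results

Standard nonconvex penalties include the following.

- $\ell_0$: $p(t)=I(t>0)$.
- Bridge: $p(t)=t^q$ with $0<q<1$.
- Hard-threshold: $p(t)=\lambda^2-[(\lambda-t)_+]^2$. Up to scaling, this is the minimax concave penalty [10].
- Nikolova: $p(t)=t/(1+t)$.
- SCAD [11]: $p'(t)=\min\{\lambda,(\bar a\lambda-t)_+/(\bar a-1)\}$ with $\bar a>1$.

Besides C1, Theorem 3.1 of [1] requires a quadratic minorant touching $p$ at some $\tau_0$, subadditivity below $\tau_0$, and $p(t)+p(\tau_0-t)>p(\tau_0)$ for $0<t<\tau_0$. The last condition makes $p$ nonconvex. The bridge case was conjectured in [1] and settled in [12]. The additive errors excluded in [2, 3] have order $m^{k_1}n^{k_2}$ with $k_1+k_2<1$.

More is known for sparsity itself. Approximation factors growing with $n$ are excluded in [13, 14], under assumptions stronger than P ≠ NP. Lin, Mirrokni and Woodruff [15] relate the attainable support size to the condition number, under the Small-Set Expansion Hypothesis.

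## 3. The Approximation Threshold for PLS Estimators

For $\beta<\infty$ put

$$\gamma=\frac{\alpha\beta}{\beta-\alpha},\qquad e(w)=\min_x\{P(x)+\beta(x-w)^2\}.$$

For $\beta=\infty$ put $\gamma=\alpha$ and $e=P$. In both cases let

$$\varphi_z(v)=\gamma v^2+e(z+v).$$

For general model matrices, $\varphi_z(v)$ is simply $P(z+v)$.

A *test* consists of numbers $r,s\ge0$ and pairs $(z_j,V_j)$, $1\le j\le J$, with repetitions allowed. Here $z_j\in\mathbb R$, and $V_j$ is a finitely supported random variable with mean $\mu_j$ and standard deviation $\sigma_j$. With $G$ standard normal, define

$$D=r+s+\sum_jE\varphi_{z_j}(V_j),$$

$$A(a,b)=rb^2+sa^2+\sum_jE\varphi_{z_j}(b\mu_j+a\sigma_jG),\qquad A=\inf_{a,b\in\mathbb R}A(a,b).$$

Thus $A$ is the cost after the $V_j$ are replaced by Gaussians, with one common rescaling of the means and one of the standard deviations. Let $\rho(\alpha,\beta)$ be the least $\rho\ge1$ such that $A\le\rho D$ for every test, or $\infty$ if there is none.

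**Theorem 3.1 (Exact approximability of PLS):** *Let $p$ satisfy C1, and let $\rho=\rho(\alpha,\beta)$.*

*(i) For every $1\le\rho'<\rho$ there are constants $c_1>0$ and $c_2>\rho'c_1$ such that it is NP-hard to distinguish $f^*\le c_1n$ from $f^*\ge c_2n$, even for square invertible $\Phi\in\mathcal D(\alpha,\beta)$.*

*(ii) If $\rho<\infty$, a deterministic algorithm finds $x$ with $f(x)\le\rho f^*+\eta$ for every $\Phi\in\mathcal D(\alpha,\beta)$, $y$ and $\eta>0$, in time polynomial in $1/\eta$ and the size of the data.*

The two parts are proved in Appendices A and B. The next theorem, proved in Appendix C, says when part (i) applies.

**Theorem 3.2:** *$\rho(\alpha,\beta)>1$ if and only if $P(t)+\alpha t^2$ is not convex.*

The criterion does not involve $\beta$. A violation of convexity by $P$ survives the addition of $\alpha t^2$ for small $\alpha>0$. Taking $\beta$ close to such an $\alpha$ gives the following.

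**Corollary 3.3:** *For every nonconvex $p$ satisfying C1, (PLS) is strongly NP-hard, with an additive gap linear in $m+n$. For every $\varepsilon>0$, this holds even when $\Phi^T\Phi$ has condition number at most $1+\varepsilon$.*

Both hypotheses are sharp. Convex penalties have $\rho=1$, and at condition number one the problem separates into univariate problems. For the penalties of Section 2.1, the threshold on $\mathcal D(\alpha,\beta)$ exceeds one in exactly these cases:

- $\ell_0$ and bridge: every $\alpha$.
- Hard-threshold and Nikolova: $\alpha<\lambda_0$.
- SCAD: $\alpha<\lambda_0/[2(\bar a-1)]$.

We now evaluate the threshold for $\beta=\infty$. Define

$$P_\alpha(t)=\inf\{EP(X)+\alpha\operatorname{Var}X:\ X\text{ finitely supported},\ EX=t\}.$$

Then $P_\alpha(t)+\alpha t^2$ is the convex envelope of $P(t)+\alpha t^2$. In particular, $P_0$ is the convex envelope of $P$. The function $P_\alpha$ is known as a proximal hull [16]. Put

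$$R_\alpha=\sup_{t:\,P(t)>0}\frac{P(t)}{P_\alpha(t)}\in[1,\infty].$$

On $\mathcal D(\alpha,\infty)$, replacing $P$ by $P_\alpha$ makes (PLS) convex and loses at most the factor $R_\alpha$.

**Theorem 3.4 (Optimality of convexification):** *We always have $\rho(\alpha,\infty)\le R_\alpha$. Equality holds if*

$$\sup_{0<u\le T,\ P(u)>0}\ \frac{P(u)/u^2}{\alpha+P(T)/T^2}=\infty.\tag{S}$$

Condition (S) holds whenever $\limsup_{u\downarrow0}p(u)/u^2=\infty$. This includes every penalty with a kink or a jump at the origin. It also includes the penalties of [1, Theorem 3.1] and [2], since they satisfy $p(2^{-k}\tau_0)\ge2^{-k}p(\tau_0)>0$ for some $\tau_0$ and all $k\ge0$. When $\alpha=0$, (S) also holds if $\liminf_{T\to\infty}p(T)/T^2=0$.

**Corollary 3.5:**

*(a) For concave $p$, we have $\rho(0,\infty)=\lim_{t\downarrow0}\frac{p(t)}t\big/\lim_{t\to\infty}\frac{p(t)}t$.*

*(b) For the hard-threshold penalty and $\alpha>0$, we have $\rho(\alpha,\infty)=\max\{1,\sqrt{\lambda_0/\alpha}\}$.*

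*(c) If $p$ is the hard-threshold penalty plus a ridge term $\lambda_2t^2$ with $0<\lambda_2<1$, then $\rho(0,\infty)=\lambda_2^{-1/2}$.*

For all five penalties of Section 2.1, part (a) rules out every constant factor on general model matrices. For the bounded ones we also obtain the exact additive threshold.

**Corollary 3.6:** *Suppose $\liminf_{t\to\infty}p(t)/t=0$, and let $0<\varepsilon<C<\sup P$. For general model matrices, it is NP-hard to distinguish $f^*\le\varepsilon n$ from $f^*\ge Cn$.*

Ordinary least squares has additive error at most $n\sup P$, so the constant is optimal. For $\ell_0$, a gap of this kind is implicit in the hardness of real linear equations [17].

Appendix D proves Theorem 3.4 and both corollaries. It also shows that (S) cannot be dropped: $P(t)=t^2+I(|t|>1)$ has $\rho(0,\infty)<R_0=2$.

## 4. Least Absolute Deviations Regression

Consider

$$(PLAD)\qquad\inf_x\ \|y-\Phi x\|_1+\sum_{i=1}^nP(x_i).$$

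We again write $f$ and $f^*$ for the objective and its infimum. For this loss, the convex envelope is optimal without condition (S).

**Theorem 4.1 (Exact approximability of penalized LAD):** *Let $p$ satisfy C1. For every $1\le\rho'<R_0$, there are $c_1>0$ and $c_2>\rho'c_1$ such that it is NP-hard to distinguish $f^*\le c_1n$ from $f^*\ge c_2n$. If $R_0<\infty$, linear programming finds $x$ with $f(x)\le R_0f^*+\eta$ in time polynomial in $1/\eta$ and the size of the data.*

The proof is in Appendix E. For the penalty at the end of Section 3, least squares therefore has a strictly smaller threshold than least absolute deviations.

## 5. Penalized Support Vector Machines

For training data $(a_k,y_k)\in\mathbb Q^n\times\{-1,1\}$, consider

$$(PSVM)\qquad\inf_x\ \sum_{k=1}^m[1-y_ka_k^Tx]_++\sum_{i=1}^nP(x_i).$$

Theorem 5.1 of [1] gives NP-hardness under a concavity condition and an upper bound on $\lambda_0$. The following result, also proved in Appendix E, needs neither.

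**Theorem 5.1 (Exact approximability of penalized SVM):** *For every $p$ satisfying C1 and every $\lambda_0>0$, both conclusions of Theorem 4.1 hold for (PSVM).*

## 6. Discussion and Conclusion

For all three problems, nonconvexity of the penalty is the only source of hardness. For (PLAD) and (PSVM), and for (PLS) under (S), the convex envelope gives the best possible constant factor.

The results have limits. When the threshold is infinite, we do not determine how the best factor grows with $n$. For finite $\beta$, the threshold is a variational formula rather than a closed form. The algorithms are polynomial in the magnitude of the data, which matches strong NP-hardness but is weaker than polynomial time in the binary length. Finally, these are worst-case results. They do not conflict with guarantees for local solutions under statistical models, such as those of [11].

## Appendix A. Proof of Theorem 3.1(i)

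We use the following result of [5], as stated in [6, Theorem 2.1]. An instance of *smooth label cover* is a regular graph $(U,\mathcal E)$ with a map $\pi_{\epsilon u}:[L]\to[L']$ for each edge $\epsilon$ and each endpoint $u$. A labeling $l:U\to[L]$ satisfies $\epsilon=\{u,u'\}$ if $\pi_{\epsilon u}(l(u))=\pi_{\epsilon u'}(l(u'))$.

For all $\zeta,\zeta'>0$ there are constants $L,L'$, and a constant $d$ depending only on $\zeta$, for which the following holds. It is NP-hard to distinguish instances where some labeling satisfies all edges from those where every labeling satisfies less than a fraction $\zeta$. Moreover, the instances have these properties:

- Any two distinct labels have the same image under $\pi_{\epsilon u}$ for at most a fraction $\zeta'$ of the edges at any given $u$.
- Every fiber of every $\pi_{\epsilon u}$ has at most $d$ elements.
- Every set of $\delta|U|$ vertices contains at least $\delta^2|\mathcal E|/2$ edges.

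The next lemma is the decoding argument of [6, Section 3], in the form we need.

**Lemma A.1:** *For every $0<\tau<1$ there is an $L$ such that, given a finite set $U$ and a rational subspace $H\subseteq(\mathbb R^L)^U$, it is NP-hard to distinguish the following cases.*

*YES: some $c\in H$ has every block $c_u$ equal to a standard basis vector.*

*NO: for every $c\in H$, at most $\tau|U|$ blocks are exceptional, meaning that $\|c_u\|_\infty>\tau$ and $\|c_u\|_2\le1/\tau$.*

*Proof.* Take $\zeta=\tau^{10}/64$, then $B=16d^2/\tau^4$ and $\zeta'=\tau^2/(8B^2)$. Define $H$ by the equations

$$\sum_{l\in\pi_{\epsilon u}^{-1}(k)}c_u(l)=\sum_{l\in\pi_{\epsilon u'}^{-1}(k)}c_{u'}(l),\qquad\epsilon=\{u,u'\}\in\mathcal E,\ k\in[L'].$$

A labeling that satisfies all edges gives the YES case.

Suppose that $c\in H$ has a set $U_0$ of more than $\tau|U|$ exceptional blocks. For $u\in U_0$ let

$$S_u=\{l:|c_u(l)|\ge\tau/2\},\qquad S'_u=\{l:|c_u(l)|\ge\tau/(4d)\}.$$

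Then $|S_u|\le4/\tau^4$ and $|S'_u|\le B$. Discard an edge $\epsilon$ if $\pi_{\epsilon u}$ is not injective on $S_u'$ for some endpoint $u\in U_0$. This removes at most $2\zeta'B^2|\mathcal E|=\tau^2|\mathcal E|/4$ edges, so at least $\tau^2|\mathcal E|/4$ remain inside $U_0$.

For such an edge $\{u,u'\}$, choose $l$ with $|c_u(l)|>\tau$. The sum of $c_u$ over the fiber containing $l$ has absolute value at least $3\tau/4$. The matching fiber at $u'$ contains at most one label of $S'_{u'}$, and its other labels contribute at most $\tau/4$. Hence it contains a label of $S_{u'}$.

Independent uniform labels from the sets $S_u$ therefore satisfy each remaining edge with probability at least $\tau^8/16$. So some labeling satisfies a fraction at least $\zeta$ of all edges. $\square$

Theorem 3.1(i) follows by applying the next lemma to a test with $A>\rho'D$.

**Lemma A.2:** *If a test satisfies $D/J<c_1<c_2<A/J$, then it is NP-hard to distinguish $f^*\le c_1n$ from $f^*\ge c_2n$ for square invertible $\Phi\in\mathcal D(\alpha,\beta)$.*

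We first record some facts for $\beta<\infty$. By C1, $e$ is even and nondecreasing in $|w|$, and $0\le e(w)\le\min\{P(w),\beta w^2\}$. The function $\sqrt e$ is $\sqrt\beta$-Lipschitz, being an infimum of such functions. With $\theta=\beta/(\beta+\gamma)$, we have the identity

$$\gamma v^2+\beta(u-v)^2=\alpha u^2+(\beta+\gamma)(v-\theta u)^2.\tag{A1}$$

*Proof of Lemma A.2.*

**Step 1: preparing the test.** Increase $r$ and $s$ slightly so that both are positive. This does not decrease $A$.

If $\beta=\infty$, we replace it by a large finite value, as follows. As $\beta_k\to\infty$, the corresponding values satisfy $\limsup D_k\le D$, because $e_k\le P$ and $\gamma_k\to\alpha$. If $A_k(a_k,b_k)$ stays bounded along a subsequence, then so does $(a_k,b_k)$, since $r,s>0$. Lower semicontinuity gives $\liminf e_k(w_k)\ge P(w)$ whenever $w_k\to w$. Fatou's lemma then yields $\liminf A_k\ge A$. So the hypothesis holds for some finite rational $\beta$.

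For finite $\beta$, $A(a,b)$ is jointly continuous in $(a,b)$ and the parameters of the test, and it is at least $rb^2+sa^2$. Hence $A$, like $D$, is continuous in these parameters, and we may take them all rational. Each $V_j$ then has the law of $\mu_j+\xi_j(k)$, where $k$ is uniform on a common set $[K]$, and $\xi_j$ is rational with mean zero.

**Step 2: choosing $\tau$.** For $b\in\mathbb R$ and a vector $c$ of any finite length, put

$$\Xi(b,c)=rb^2+s\|c\|_2^2+\sum_jE\varphi_{z_j}\Big(b\mu_j+\sum_lc(l)\xi_j(\omega_l)\Big),$$

where the $\omega_l$ are independent and uniform on $[K]$. Fix $A'$ with $Jc_2<A'<A$. We claim that, for small enough $\tau$,

$$\Xi(b,c)\ge A'\quad\text{whenever }\|c\|_\infty\le\tau\text{ or }\|c\|_2>1/\tau.\tag{A2}$$

The second case holds once $s/\tau^2\ge A'$. If the first failed for every $\tau$, there would be a sequence with $\|c\|_\infty\to0$ and $\Xi(b,c)<A'$. Along a subsequence, $(b,\|c\|_2)\to(b_0,a_0)$. By Lindeberg's theorem, the argument of $\varphi_{z_j}$ converges in law to $b_0\mu_j+a_0\sigma_jG$. Since $\varphi_{z_j}$ is continuous and nonnegative, $A(a_0,b_0)\le A'$, a contradiction.

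Fix $\tau$ satisfying (A2) and $(1-\tau)A'>Jc_2$. Take an instance $(U,H)$ of Lemma A.1.

**Step 3: the quadratic form.** Index coordinates by $(j,u,\omega)\in[J]\times U\times[K]^L$, so that $n=J|U|K^L$. Let $z\in\mathbb Q^n$ have entry $z_j$ at $(j,u,\omega)$. For $(b,c)\in\mathbb R\times H$ define

$$T(b,c)_{j,u,\omega}=b\mu_j+\sum_lc_u(l)\xi_j(\omega_l),\qquad q(b,c)=K^L\sum_u\big(rb^2+s\|c_u\|_2^2\big).$$

Define a symmetric matrix $Q$ by

$$h^TQh=\min_{(b,c)\in\mathbb R\times H}\big\{\beta\|h-T(b,c)\|_2^2+\gamma\|T(b,c)\|_2^2+q(b,c)\big\}.$$

It is a rational Schur complement and can be computed in polynomial time. Taking $(b,c)=0$ shows that $Q\preceq\beta I$. Also,

$$\|T(b,c)\|_2^2=K^L\sum_{j,u}\big(b^2\mu_j^2+\sigma_j^2\|c_u\|_2^2\big)\le Cq(b,c)$$

for a constant $C>0$. With $\gamma'=\gamma+1/C$, it follows that $Q\succeq\alpha'I$, where $\alpha'=\beta\gamma'/(\beta+\gamma')>\alpha$.

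Minimizing first over each $x_i$ gives

$$\min_x\Big\{(x-z)^TQ(x-z)+\sum_iP(x_i)\Big\}=\min_{(b,c)\in\mathbb R\times H}K^L\sum_u\Xi(b,c_u).\tag{A3}$$

In the YES case, taking $b=1$ shows that (A3) is at most $nD/J$. In the NO case, (A2) shows that it is at least $n(1-\tau)A'/J$.

**Step 4: the model matrix.** Let $\delta>0$ be a small constant. Approximate the entries of $((1-\delta)Q)^{1/2}$ within $1/(C'n)$ by multiples of $1/(C'n)$. For a large constant $C'$, the resulting matrix $\Phi$ satisfies $\|\Phi^T\Phi-(1-\delta)Q\|\le\delta\alpha'$. Hence

$$(1-2\delta)Q\preceq\Phi^T\Phi\preceq Q.$$

Set $y=\Phi z$. All numerators and denominators are polynomially bounded, and $f^*$ lies between $1-2\delta$ times (A3) and (A3) itself. For small $\delta$, $\Phi$ is invertible, it belongs to $\mathcal D(\alpha,\beta)$, and the required gap holds. $\square$

## Appendix B. Proof of Theorem 3.1(ii)

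**Lemma B.1:** *$\rho(\alpha,\beta)\le\rho(\alpha,\infty)$.*

*Proof.* For finite $\beta$, identity (A1) gives

$$\varphi_z(v)=\min_u\{\alpha u^2+P(z+u)+(\beta+\gamma)(v-\theta u)^2\}.\tag{B1}$$

Given a test, let $V'_j$ be a minimizing $u$ at $z=z_j$ and $v=V_j$. Write $\mu'_j$ and $\sigma'_j$ for its mean and standard deviation. Form a test for $(\alpha,\infty)$ from the pairs $(z_j,V_j')$ and

$$r'=r+(\beta+\gamma)\sum_j(\mu_j-\theta\mu_j')^2,\qquad s'=s+(\beta+\gamma)\sum_j(\sigma_j-\theta\sigma_j')^2.$$

Denote its values by $D'$ and $A'$. Since $E(V_j-\theta V_j')^2\ge(\mu_j-\theta\mu_j')^2+(\sigma_j-\theta\sigma_j')^2$, we have $D'\le D$. Substituting $u=b\mu_j'+a\sigma_j'G$ in (B1) gives $A(a,b)\le A'(a,b)$. $\square$

Now assume $\rho<\infty$. Below, "polynomial" refers to $1/\eta$ and the size of the data. An error is *negligible* if it can be made smaller than any prescribed inverse polynomial in polynomial time.

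**Step 1: growth of the penalty.** Suppose $\alpha=0$. By Lemma B.1, $\rho(0,\beta_0)\le\rho$ for a fixed finite $\beta_0$. For the corresponding $e$, choose $t>0$ with $e(t)>0$. Consider the one-pair test with $r=s=0$ and $z=t$, in which $t+V$ equals $T>t$ with probability $t/T$ and is zero otherwise. It has $D\le tP(T)/T$, and $A\ge e(t)/2$ by monotonicity. Hence there are constants $c,C>0$ with

$$P(T)\ge c|T|-C\quad\text{for all }T.\tag{B2}$$

**Step 2: a continuous reformulation.** Let $Q=\Phi^T\Phi$, and let $z$ be a rational least squares solution. If $\beta=\infty$, replace it by $\operatorname{tr}Q+\alpha+1$. By Lemma B.1, every test still satisfies $A\le\rho D$.

For an inverse polynomial $\delta$, put

$$Q_1=(1-\delta)Q+\delta\alpha I,\qquad f_1(x)=(x-z)^TQ_1(x-z)+\sum_iP(x_i).$$

Then $f_1\le f-\|y-\Phi z\|_2^2\le f_1/(1-\delta)$, and $f^*\le\|y\|_2^2$. After fixing $\delta$ small enough, it suffices to find $x$ with $f_1(x)\le\rho\inf f_1$, up to a negligible error.

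Let $M=\beta Q_1(\beta I-Q_1)^{-1}$ and $N=M-\gamma I$. Diagonalizing $Q_1$ shows that $N\succeq0$, that $\|M\|$ is polynomially bounded, and that

$$h^TQ_1h=\min_v\{\beta\|h-v\|_2^2+v^TMv\}.$$

Consequently $\inf f_1=\inf F$, where

$$F(w)=(w-z)^TM(w-z)+\sum_ie(w_i)=(w-z)^TN(w-z)+\sum_i\varphi_{z_i}(w_i-z_i).$$

If each $x_i$ attains the minimum defining $e(w_i)$, then $f_1(x)\le F(w)$. This minimum is attained between $0$ and $w_i$, and rounding toward zero does not increase $P$. So for polynomially bounded $w$, a grid search evaluates $e(w_i)$ and finds a suitable $x_i$, with negligible error.

Since $z^TQz\le\|y\|_2^2$, both $z^TMz$ and $\|Mz\|_2$ are polynomially bounded. Hence there is a polynomially bounded $B_0$ such that $F(0)\le B_0$ and

$$|F(w)-F(w')|\le B_0\|w-w'\|_2(1+\|w\|_2+\|w'\|_2),\qquad\|w\|_2\le B_0(1+F(w)).\tag{B3}$$

For $\alpha>0$, the last inequality uses $M\succeq\alpha I$ and $\|z\|_2\le\|y\|_2/\sqrt\alpha$. For $\alpha=0$, it uses (B2), which gives $e(w)\ge c|w|-C-c^2/(4\beta)$.

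**Step 3: the relaxation.** By (B3), there is a symmetric uniform grid $\Gamma$ of polynomial size such that $\min_{\Gamma^n}F$ exceeds $\min F$ negligibly. Take as variables probability distributions $\nu_i$ on $\Gamma$, their means $\bar w_i$, and a symmetric matrix $W$. Impose

$$W_{ii}=\sum_{t\in\Gamma}\nu_i(t)t^2,\qquad\begin{pmatrix}1&\bar w^T\\\bar w&W\end{pmatrix}\succeq0,$$

and minimize

$$\langle N,W\rangle-2z^TN\bar w+z^TNz+\sum_i\sum_{t\in\Gamma}\nu_i(t)\varphi_{z_i}(t-z_i).$$

Point masses show that the optimum is at most $\min_{\Gamma^n}F$. The coefficients and the feasible region are polynomially bounded. Within its affine hull, the region contains a ball of inverse polynomial radius about the point with uniform $\nu_i$ and diagonal $W$. The ellipsoid method [18] therefore finds a feasible rational point whose value $D$ is at most $\min F$ plus a negligible error.

Put $\mu=\bar w-z$ and $\Sigma=W-\bar w\bar w^T\succeq0$. Form the test with $J=n$, with $z_i+V_i$ distributed as $\nu_i$, and with $r=\mu^TN\mu$ and $s=\langle N,\Sigma\rangle$. Its value $D$ is exactly the one just obtained.

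Write $\Psi(u,B)=EF(u+Bg)$, where $g$ is a standard normal vector. Since $\Sigma_{ii}=\operatorname{Var}V_i$, we have $A(a,b)=\Psi(z+b\mu,a\Sigma^{1/2})$. The definition of $\rho$ now gives

$$\inf_{a,b}\Psi(z+b\mu,a\Sigma^{1/2})\le\rho D.\tag{B4}$$

**Step 4: rounding.** The function $\Psi$ is an explicit quadratic plus $n$ univariate Gaussian integrals of $e$. On polynomially bounded arguments, it can be evaluated with negligible error, and by (B3) it has a polynomial Lipschitz constant.

If $\Psi(u,B)\le\rho D+1$, then (B3) bounds $E\|u+Bg\|_2$ polynomially, and hence bounds the entries of $u$ and $B$. The relevant pairs $(z+b\mu,a\Sigma^{1/2})$ thus lie in a product of two segments of polynomial length. A grid search on these segments finds $(u,B)$ attaining the bound (B4) up to a negligible error.

We remove the randomness by conditional expectations. Let $B_1$ be the first column of $B$, and let $B'$ consist of the other columns. Since $\Psi\ge0$, Chebyshev's inequality gives, for any $K>1$, some $t$ with $|t|\le K$ and

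$$\Psi(u+tB_1,B')\le\Psi(u,B)/(1-K^{-2}).$$

Take $K$ polynomially large, and find such a $t$, up to a negligible error in value, by grid search. After $n$ such steps we have $w$ with $F(w)\le\rho\min F$, up to a negligible error. Step 2 converts $w$ into the required $x$. $\square$

## Appendix C. Proof of Theorem 3.2

Put $g(t)=P(t)+\alpha t^2$ and $\psi=\varphi_0$. Then

$$\varphi_z(v)=\psi(z+v)-2\gamma zv-\gamma z^2.\tag{C1}$$

Suppose $g$ is convex. Then so is $\psi$, by (B1) if $\beta<\infty$ and because $\psi=g$ if $\beta=\infty$. Jensen's inequality gives $A(0,1)\le D$ for every test, so $\rho=1$.

Now suppose $g$ is not convex. By Lemma B.1 we may assume $\beta<\infty$. With $k=\beta+\gamma$ and $h(x)=g(x/\theta)$, formula (B1) reads

$$\psi(w)=\min_x\{h(x)+k(w-x)^2\}.$$

We first show that $\psi$ is not convex. The function $kw^2-\psi(w)$ is a maximum of affine functions, so it is convex. If $\psi$ were also convex, both would be continuously differentiable, because their sum is. The minimizer would then be unique and equal to the continuous function $x(w)=w-\psi'(w)/(2k)$.

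This function is odd. It is also unbounded, because for any $C$ and all large $w$, the point $C+1$ is better than every $x\le C$. So it takes every real value, and

$$h(x)=\sup_u\{\psi(x+u)-ku^2\}\quad\text{for every }x.$$

The right side is convex, a contradiction.

Let $\check\psi$ be the convex envelope of $\psi$. Choose $z$ with $\psi(z)>\check\psi(z)$, and let $\ell$ be a supporting line of $\check\psi$ at $z$. The function $\psi-\ell$ is continuous, nonnegative, and positive at $z$. Therefore

$$E\psi(z+uG)>\check\psi(z)\quad\text{for every }u\ge0.$$

The left side is continuous in $u$. As $u\to\infty$ it tends to $\sup\psi\ge\psi(z)$, since $\psi$ is even and nondecreasing in $|w|$. Its infimum over $u$ therefore exceeds $\check\psi(z)$.

On the other hand, there are finitely supported $V$ of mean zero with $E\psi(z+V)$ arbitrarily close to $\check\psi(z)$. By (C1), the test with the single pair $(z,V)$ and $r=s=0$ then has $A>D$. $\square$

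## Appendix D. Proof of Theorem 3.4 and Its Corollaries

Throughout this appendix, $\varphi_z(v)=\alpha v^2+P(z+v)$.

*Proof of Theorem 3.4.* If $R_\alpha<\infty$ and $V$ has mean $\mu$, then

$$\varphi_z(\mu)\le R_\alpha\{\alpha\mu^2+P_\alpha(z+\mu)\}\le R_\alpha E\varphi_z(V).$$

So $A(0,1)\le R_\alpha D$ for every test, which proves the upper bound.

For the lower bound we combine two pairs. The first is expensive in $A(a,b)$ when $|a|$ is small. The second is expensive for all other $a$, but adds almost nothing to $D$.

Fix $t$ with $P(t)>0$, and fix $\varepsilon>0$. Choose $V$ of mean zero and standard deviation $\sigma$ with $E\varphi_t(V)\le P_\alpha(t)+\varepsilon$. By lower semicontinuity and Fatou's lemma, there is $a_0>0$ such that

$$E\varphi_t(a\sigma G)\ge P(t)-\varepsilon\quad\text{for }|a|\le a_0.$$

Let $K\ge a_0^{-2}$. By (S), choose $0<u\le T$ with $P(u)>0$ and $P(u)/u^2\ge K\{\alpha+P(T)/T^2\}$. Since $P(T)\ge P(u)$, we have $T^2\ge Ku^2$. Hence $\delta=u^2/(a_0T)^2$ is at most one.

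Let $V'$ equal $\pm T$ with probability $\delta/2$ each, and zero otherwise. Its standard deviation is $\sigma'=u/a_0$, and

$$E\varphi_0(V')=\delta\{\alpha T^2+P(T)\}\le\frac{P(u)}{Ka_0^2}.$$

For $|a|\ge a_0$, monotonicity gives $E\varphi_0(a\sigma'G)\ge P(u)\Pr(|G|\ge1)\ge P(u)/4$.

Take $r=s=0$, with $J_1$ copies of $(t,V)$ and $J_2$ copies of $(0,V')$, where

$$P(t)\le\frac{J_2}{J_1}\cdot\frac{P(u)}4\le2P(t).$$

All means vanish, so $b$ plays no role, and

$$A/J_1\ge P(t)-\varepsilon,\qquad D/J_1\le P_\alpha(t)+\varepsilon+\frac{8P(t)}{Ka_0^2}.$$

Letting $K\to\infty$ and then $\varepsilon\to0$ gives $\rho(\alpha,\infty)\ge P(t)/P_\alpha(t)$. $\square$

*Proof of Corollary 3.5.* Condition (S) holds in all three cases. In (a), $p(t)/t$ is nonincreasing and $P_0(t)=|t|\lim_{T\to\infty}P(T)/T$, which gives the formula.

For (b), put $S=\lambda_0\lambda^2$ and $h_\alpha(t)=S-[(\sqrt S-\sqrt\alpha|t|)_+]^2$, so that $P=h_{\lambda_0}$. If $\alpha\ge\lambda_0$, then $P+\alpha t^2$ is convex. Let $\alpha<\lambda_0$. Then $h_\alpha+\alpha t^2$ is a convex minorant of $P+\alpha t^2$. The two agree at zero and for $|t|\ge\sqrt{S/\alpha}$, and the minorant is affine on each of the two intervals between. Hence $P_\alpha=h_\alpha$. By concavity on $[0,\infty)$,

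$$P(t)=h_\alpha\big(t\sqrt{\lambda_0/\alpha}\big)\le\sqrt{\lambda_0/\alpha}\;h_\alpha(t),$$

and the ratio of the two sides tends to one as $t\to0$.

In (c), set $\alpha=\lambda_0\lambda_2$. The penalty is $h_{\lambda_0}+\alpha t^2$, and its convex envelope is $h_\alpha+\alpha t^2$. The same bound and the same limit apply. $\square$

*Proof of Corollary 3.6.* Choose $t_0>0$ with $P(t_0)>C$. Use the test from Step 1 of Appendix B, now with $\beta=\infty$ and $t>t_0$. For every $u>0$, the density of $t+uG$ on $[-t_0,t_0]$ is at most $1/(t-t_0)$. Hence

$$A\ge P(t_0)\{1-2t_0/(t-t_0)\}>C$$

for large $t$. Now choose $T>t$ with $D=tP(T)/T<\varepsilon$, and apply Lemma A.2. $\square$

*Condition (S) cannot be dropped.* Let $\alpha=0$ and $P(t)=t^2+I(|t|>1)$. The envelope $P_0$ is continuous, with $P_0(t)\ge t^2$ and $P_0(1)=1$. So $R_0=2$.

To bound $\rho(0,\infty)$, take $a=b=1$. Let $X$ have mean $\mu$ and standard deviation $\sigma$, and put $Y=\mu+\sigma G$ and $q=\mu^2+\sigma^2$. It suffices to bound

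$$\frac{EP(Y)}{EP(X)}=\frac{q+\Pr(|Y|>1)}{q+\Pr(|X|>1)}$$

by a constant less than 2. We may assume $\mu\ge0$ and $\sigma>0$. If $\mu\ge1+\sigma$, Cantelli's inequality gives $\Pr(X>1)\ge1/2$, and the ratio is at most $4/3$.

For $\mu<1+\sigma$, we show that $\Pr(|Y|>1)/q$ is bounded away from one. It is at most $\min\{1,1/q,3q\}$, by Markov's inequality for $Y^2$ and $Y^4$. A sequence along which it tends to one would thus have a limit point $(\mu,\sigma)\ne(0,0)$. At a limit with $\sigma>0$, Markov's inequality is strict. At a limit with $\sigma=0$ and $\mu<1$, the probability tends to zero. At the limit $(1,0)$, we have $q\to1$ while $\limsup\Pr(|Y|>1)\le\Pr(G>-1)<1$. Each case is a contradiction, so $\rho(0,\infty)<2$.

## Appendix E. Proof of Theorems 4.1 and 5.1

**The algorithm.** If $R_0<\infty$, then $P_0$ is a nonzero even convex function with $P_0(0)=0$, so (B2) holds. Comparison with $f(0)$ places a minimizer in a box of polynomial size. Rounding it toward zero onto a fine grid $\Gamma$ does not increase the penalty, and changes the loss negligibly.

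Over distributions $\nu_i$ on $\Gamma$ with means $x_i$, minimize the loss at $x$ plus $\sum_iE_{\nu_i}P$. This is a linear program, whose value is at most $f^*$ plus a negligible error. Since $P(x_i)\le R_0P_0(x_i)\le R_0E_{\nu_i}P$, its vector of means has the required guarantee.

**The hardness.** Both reductions use one lemma.

**Lemma E.1:** *Suppose $P_0(t)<c_1<c_2<P(t)$. Given $(\Phi,y)$ with $n$ above any fixed bound, it is NP-hard to distinguish the following cases.*

*YES: some $x$ has $\|\Phi x-y\|_1+\sum_iP(x_i)\le c_1n$.*

*NO: every $x$ has $\sum_k[|(\Phi x-y)_k|-1]_++\sum_iP(x_i)\ge c_2n$.*

*Proof.* Fix a small rational $\varepsilon>0$. Take $X$ nearly attaining $P_0(t)$, move its values slightly toward zero to make them rational, and approximate its probabilities by rationals. By C1 and lower semicontinuity, we obtain $X=t'+\xi(k)$, with $k$ uniform on $[K]$ and $E\xi=0$, such that

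$$EP(X)\le P_0(t)+\varepsilon,\qquad P(t')\ge P(t)-\varepsilon.$$

Its standard deviation $\sigma$ is positive when $\varepsilon$ is small. By repeating values we can make $K$ as large as we wish, and we take $K\ge\max\{2,1/\varepsilon\}$.

Let $h(w)=\inf_x\{P(x)+[\Lambda|x-w|-1]_+\}$. This function is $\Lambda$-Lipschitz. By lower semicontinuity, we can fix an integer $\Lambda$ with $h(t')\ge P(t)-2\varepsilon$. Then choose $\tau\le\min\{\varepsilon,\varepsilon/P(t)\}$ with $\Lambda\sigma\sqrt{\tau P(t)/\varepsilon}\le\varepsilon$, and take an instance $(U,H)$ of Lemma A.1.

Put $n=|U|K^L$ and $(Tc)_{u,\omega}=\sum_lc_u(l)\xi(\omega_l)$. Since $\|Tc\|_2^2=K^L\sigma^2\|c\|_2^2$, every $v\in\mathbb R^n$ has a unique decomposition $v=Tc+v'$ with $c\in H$ and $v'\perp T(H)$. Define

$$Bv=(\Lambda v',\ \varepsilon K^Lc).$$

The matrix $B$ is rational, has bounded entries, and is computable in polynomial time. Its second block has $|U|L\le n/K\le\varepsilon n$ rows. We first analyze $\Phi=B$ and $y=t'B\mathbf 1$, writing $v=x-t'\mathbf 1$.

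In the YES case of Lemma A.1, the point $x=t'\mathbf 1+Tc$ has loss $\varepsilon n$ and penalty $nEP(X)$. The total is at most $(P_0(t)+2\varepsilon)n$.

In the NO case, the quantity to be bounded is at least

$$K^L\sum_u\Big\{\varepsilon\|c_u\|_1+Eh\Big(t'+\sum_lc_u(l)\xi(\omega_l)\Big)\Big\}-\varepsilon n.$$

Consider a block that is not exceptional. If $\varepsilon\|c_u\|_1\ge P(t)$, its term in braces is at least $P(t)$. Otherwise $\|c_u\|_2<P(t)/\varepsilon\le1/\tau$, so $\|c_u\|_\infty\le\tau$ and

$$\|c_u\|_2^2\le\|c_u\|_1\|c_u\|_\infty\le\tau P(t)/\varepsilon.$$

Its term is then at least $h(t')-\Lambda\sigma\|c_u\|_2\ge P(t)-3\varepsilon$. The total is therefore at least $\{(1-\varepsilon)(P(t)-3\varepsilon)-\varepsilon\}n$.

It remains to make the denominators polynomially bounded. We have $\|v\|_1\le C\|Bv\|_1$ with $C=\max\{1/\Lambda,\max|\xi|/\varepsilon\}$. Rounding $B$ to multiples of $1/(C'n)$, for a large constant $C'$, thus gives $\Phi$ with $\|(\Phi-B)v\|_1\le\varepsilon\|Bv\|_1$ for all $v$. Set $y=t'\Phi\mathbf 1$. The YES loss grows by a factor at most $1+\varepsilon$. Since there are at most $2n$ rows,

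$$\sum_k[|(\Phi v)_k|-1]_+\ge(1-\varepsilon)\sum_k[|(Bv)_k|-1]_+-2\varepsilon n.$$

For small $\varepsilon$, both stated bounds follow. $\square$

Given $1\le\rho'<R_0$, choose $t$ with $P(t)>\rho'P_0(t)$, and then $c_1,c_2$ as in Lemma E.1 with $c_2>\rho'c_1$. Since $|u|\ge[|u|-1]_+$, Theorem 4.1 follows.

For Theorem 5.1, add a coefficient $x_0$ and write $r_k=(\Phi x-x_0y)_k$. Use the loss

$$N_0[1-x_0]_++\sum_k\big([1-x_0-r_k]_++[1-x_0+r_k]_+\big),$$

where $N_0=\lceil2\sum_k(1+|y_k|)\rceil$. This is the hinge loss of a training set of polynomial size. At $x_0=1$ it equals $\|\Phi x-y\|_1$, so in the YES case $f^*\le c_1n+P(1)$.

For the NO case, drop the nonnegative term $P(x_0)$. If $x_0<1$, raising it to one does not increase the loss, by the choice of $N_0$. So assume $x_0\ge1$, and put $\tilde x=x/x_0$. The $k$th pair of hinge terms is at least

$$[|r_k|-x_0]_+\ge[|(\Phi\tilde x-y)_k|-1]_+,$$

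and $P(x_i)\ge P(\tilde x_i)$ by C1. Hence $f^*\ge c_2n$. For large $n$, a small change in $c_1$ and $c_2$ absorbs the extra coefficient and the term $P(1)$. $\square$
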